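\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ls}{\mathcal{L}}

\begin{document}
\title{Limits of Network-Independent Gain Design for Run-Time Safety
Monitoring of Neural-Network-Enabled Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interval observers monitor systems with neural network components by
enclosing the state in run time. When the network is driven by
measurements, one observer gain, designed without the network, keeps the
enclosure bounded. This paper determines how many gains must be designed in
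advance so that, for every network, one of them is also accurate. The gains
are constant and make the error matrix Metzler in the given coordinates,
with a prescribed lower bound on its diagonal. For $n$ states and a fixed
odd number $p$ of sensors, the worst-case answer is
$\Theta(n^{(p^2-1)/2})$. That many gains suffice to attain the best
guaranteed ultimate width in all states at once, for every state-driven or
measurement-driven network whose design problem is feasible. The same order
is necessary for measurement-driven networks even if any prescribed loss
factor is tolerated, and for state-driven networks even if only stability is
required. One sensor needs two gains, and for $4\le p\le n/16$ the number is
$2^{\Theta(p^2\log(n/p))}$. The hard plants depend on the loss factor, and
large losses use uncertainties of very different magnitudes. For
measurement-driven networks with a bounded ratio of magnitudes, the
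logarithm of the number is determined up to constant factors when
$4\le p\le\sqrt n/4$.
\end{abstract}

\section{Introduction}
Neural networks serve as controllers and models in many dynamical systems,
and their sensitivity to perturbations calls for guaranteed state
information during operation. Xiang \cite{xiang} proposed a run-time safety
state estimator for this purpose. It is an interval observer with two
ingredients: auxiliary networks that bound the embedded network, and
observer gains that make the error dynamics positive and stable. A main
attraction of the method is its Corollary~1. If the network reads the
measurement instead of the state, then the gains can be computed from the
plant alone. That result guarantees a bounded enclosure. It does not compare
its width with the width attainable by a gain chosen for the network, and
for state-driven networks the design in \cite{xiang} depends on the network.

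Later work has improved the treatment of the network by optimization
\cite{lan}, quadratic constraints \cite{qc} and interaction-aware inclusion
functions \cite{jhc}; see \cite{comparison} for a recent comparison of
set-based observers. Concerning the gain, the closest result is that of
Briat and Khammash \cite{briat}. For a given disturbance model, they show
that one gain is peak-to-peak optimal for all nonnegative weightings of the
error. A change of network, however, changes the disturbance model itself. A
standard remedy is to prepare several gains, as in the observer bundles of
\cite{bundle}. We are not aware of earlier bounds on how many are needed to
serve all networks.

This paper studies that number for plants with $n$ states and $p$ sensors.
Its logarithm is the number of bits about the network that the gain designer
must be told. For constant gains satisfying the positivity condition of
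\cite{xiang}, the following results are proved.
\begin{enumerate}
\item A finite list, computed from the plant alone, contains a gain with the
smallest guaranteed ultimate width for every network whose design problem is
feasible, state-driven networks included. For one sensor it has at most two
members, given in closed form.
\item For fixed odd $p$, the worst-case length of a shortest such list is
$\Theta(n^{(p^2-1)/2})$. The order stays the same if the networks are
measurement-driven and any prescribed loss factor is allowed, or if they are
state-driven and only stability is required. For $p=2$ it is $\Theta(n)$.
For even $p\ge4$ the exponent is located between $p(p-1)/2$ and
$(p+2)(p-1)/2$.
\item For $4\le p\le n/16$, the worst-case length is
$2^{\Theta(p^2\log(n/p))}$. This remains so if the estimators are run
independently and their intervals are intersected.
\item Suppose that the networks are measurement-driven and that their
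nonzero uncertainty magnitudes differ by a factor of at most $\kappa$. For
$4\le p\le\sqrt n/4$ and a fixed loss factor above one, the number of bits
is $\Theta(p\min\{\log(n\log2\kappa),\,p\log n\})$.
\end{enumerate}
A weaker lower bound is proved for linear monitors of any order in any
coordinates. The lower bounds do not apply to gains that switch with the
measurement residual, see Remark~\ref{rem:switch}.

The upper bound combines row-wise policy improvement \cite{howard,protasov}
with the counting of vertices of Minkowski sums by edge directions
\cite{gs}. The lower bounds use polytopes whose planar projections have many
vertices. Such polytopes are known from deformed products \cite{az}, and the
version used here adapts the reflection constructions of \cite{bn,kp} to a
hyperbola. The additional steps are to separate the vertices by an arbitrary
cost ratio, to interleave many polytopes with shared normals, and to realize
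them as the gain constraints of one stable plant.

Section II formulates the problem. Section III constructs the list and
proves the lower bounds. Section IV treats bounded ratios of magnitudes, and
Section V concludes.

\emph{Notations:} Inequalities and absolute values of vectors and matrices
are entrywise, $\mathbf 1$ is the all-ones vector, and $\log$ has base two.
A matrix is Metzler if its off-diagonal entries are nonnegative. A polytope
is a bounded polyhedron. Points $\ell$ of polyhedra are row vectors.

\section{System Description and Problem Formulation}
\subsection{Systems and Estimators}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+\Phi(x,u),\qquad y=Cx,
\end{equation}
where $x\in\R^n$, $C\in\R^{p\times n}$ has rank $p$, and
$\underline u\le u(t)\le\overline u$. The feedforward network $\Phi$ has
weight matrices $W_1,\dots,W_N$ and nondecreasing $\alpha$-Lipschitz
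activations. The estimator of \cite{xiang} is
\begin{equation}\label{eq:est}
\begin{aligned}
\dot{\underline x}&=A\underline x+\underline\Phi
 +\underline L(y-C\underline x),\\
\dot{\overline x}&=A\overline x+\overline\Phi+\overline L(y-C\overline x).
\end{aligned}
\end{equation}
By \cite[Theorem 1 and Lemma 2]{xiang}, whenever
$\underline x\le x\le\overline x$, the auxiliary networks satisfy
\[
\underline\Phi\le\Phi\le\overline\Phi,\qquad
\overline\Phi-\underline\Phi\le U(\overline x-\underline x)+d,
\]
where $[U,\,V]=\alpha^N|W_N|\cdots|W_1|$ and
$d=V(\overline u-\underline u)$. For a measurement-driven network
$\Phi(y,u)$ one has $U=0$. The additional Lipschitz term allowed in
\cite{xiang} only adds a multiple of $I$ to $U$ and a constant to $d$, so it
is omitted.

A \emph{plant} is a triple $(A,C,a)$, with $a\in\R$, whose set of
\emph{admissible} gains
\[
\G=\{L\in\R^{n\times p}:A-LC\ge aI\}
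\]
is nonempty. This is the positivity condition of \cite[Theorem 2]{xiang}.
Fixing $a$ excludes optima that are approached only by infinite gains.

If $\underline L=\overline L=L\in\G$ and the initial box contains $x(0)$,
then the state stays enclosed, and the width $w=\overline x-\underline x$
obeys
\begin{equation}\label{eq:width}
\dot w\le M_Lw+d,\qquad M_L=A-LC+U.
\end{equation}
The gain $L\in\G$ is \emph{stabilizing} for $U$ if $M_L$ is Hurwitz, which
is what the stability inequality of \cite[Theorem 3]{xiang} asks of equal
gains. In that case
\[
\limsup_{t\to\infty}w(t)\le w_L:=-M_L^{-1}d.
\]
We call $w_L$ the guaranteed ultimate width. A nonnegative pair $(U,d)$ is
\emph{feasible} if some gain is stabilizing for $U$.

\subsection{Problem Statement}
\begin{definition}
Let $\rho\ge1$. A list $\Ls\subseteq\G$ has \emph{loss $\rho$} on a class of
pairs if, for every feasible $(U,d)$ in the class, it contains a stabilizing
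$L$ such that $w_L\le\rho w_{L'}$ for all stabilizing $L'\in\G$.
\end{definition}

\begin{problem}
Determine the least number of gains that suffices, for every plant with $n$
states and $p$ sensors, to form a list that
\begin{enumerate}
\item has loss $1$ on all pairs $(U,d)$;
\item has loss $\rho$ on the measurement-driven pairs $(0,d)$;
\item contains a stabilizing gain for every feasible pair.
\end{enumerate}
These numbers are denoted by $K(n,p)$, $K_\rho(n,p)$ and
$K_{\rm st}(n,p)$, respectively.
\end{problem}

Clearly $K_\rho\le K$ and $K_{\rm st}\le K$. We therefore bound $K$ from
above and the other two from below. The following standard facts are used.

\begin{lemma}[\cite{bp}]\label{lem:metzler}
Let $M$ be Metzler. Then $e^{Mt}\ge0$ for $t\ge0$, and the largest real part
of an eigenvalue of $M$ is itself an eigenvalue, with a nonnegative left
eigenvector. Moreover, $M$ is Hurwitz if and only if $Mw<0$ for some
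$w\ge0$, and then $-M^{-1}\ge0$.
\end{lemma}

\begin{remark}\label{rem:true}
The lower bounds concern actual widths and also cover unequal gains. Every
nonnegative pair arises from the linear network $\Phi=Ux+du$ with
$u\in[0,1]$. For this network and $u\equiv0$, the error
$\overline e=\overline x-x$ satisfies
$\dot{\overline e}=M_{\overline L}\overline e+d$ exactly, whatever
$\underline L$ is. It tends to $w_{\overline L}$ if $\overline L$ is
stabilizing. It grows exponentially from any positive initial value if
$M_{\overline L}$ has a positive eigenvalue.
\end{remark}

\section{Network-Independent Gain Design and Its Limits}
This section first constructs a list that is optimal for all networks. Its
length is then shown to be unavoidable, in the sense made precise in
Corollary~\ref{cor:main}.

\begin{theorem}\label{thm:upper}
For all $1\le p\le n$,
\[
K(n,p)\le2\binom{n}{p-1}^{p-1}.
\]
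For fixed $p$, one also has
$K(n,p)=O(n^{(p-1)(\lfloor p/2\rfloor+1)})$.
\end{theorem}
\begin{IEEEproof}
A gain is admissible exactly when, for each $i$, its $i$th row belongs to
\[
P_i=\{\ell:\ell C\le(A-aI)_i\},
\]
where $(A-aI)_i$ is the $i$th row of $A-aI$. These polyhedra are nonempty,
and they have vertices because $C$ has rank $p$.

Let $E\ge1$ bound the total number of distinct directions of their edges,
bounded or not. Each direction is determined by $p-1$ independent columns of
$C$, so one may take $E=\binom n{p-1}$. By the upper bound theorem
\cite{mcmullen}, a polytope in $\R^p$ given by $n+1$ inequalities has
$O(n^{\lfloor p/2\rfloor})$ faces for fixed $p$. One additional inequality
makes $P_i$ bounded without removing an edge. Hence one may also take
$E=O(n^{\lfloor p/2\rfloor+1})$. The hyperplanes orthogonal to these
directions divide $\R^p$ into at most
$2\sum_{j<p}\binom{E-1}{j}\le2E^{p-1}$ open cells.

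Consider a cell that contains a point $z=Cw$ with $w\ge0$. On $P_i$, the
function $\ell\mapsto\ell z$ is bounded above by $(A-aI)_iw$ and is constant
on no edge. It therefore has a unique maximizer, which is a vertex. This
vertex depends only on the cell, since it is characterized by the function
decreasing along all edges leaving it. Form the gain with these vertices as
rows, and let $\Ls^*$ collect one such gain for each such cell.

Since $C$ is onto, every $w\ge0$ is a limit of nonnegative vectors whose
images lie in a single cell. Passing to the limit shows that for every
$w\ge0$ there is an $L\in\Ls^*$ with
\begin{equation}\label{eq:greedy}
(A-LC)w\le(A-L'C)w\quad\text{for all }L'\in\G.
\end{equation}

Now let $(U,d)$ be feasible, and assume first that $d>0$. Given a
stabilizing $L'$, apply \eqref{eq:greedy} to $w_{L'}$. The resulting $L$
satisfies $M_Lw_{L'}\le-d<0$. By Lemma~\ref{lem:metzler}, $L$ is stabilizing
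and $w_L\le w_{L'}$.

Among the stabilizing members of $\Ls^*$, choose $L^*$ to minimize
$\mathbf 1^\top w_{L^*}$, and write $w^*=w_{L^*}$. The gain $L$ supplied by
\eqref{eq:greedy} for $w^*$ has $w_L\le w^*$, so $w_L=w^*$ by minimality.
For every stabilizing $L'$ it follows that
\[
M_{L'}w^*\ge M_Lw^*=-d.
\]
Multiplication by $-M_{L'}^{-1}\ge0$ gives $w^*\le w_{L'}$.

For $d\ge0$, apply this to $d+\epsilon\mathbf 1$. One member of the finite
list is optimal along a sequence $\epsilon\to0$, and it remains optimal in
the limit.
\end{IEEEproof}

\begin{remark}
For one sensor, $C=[c_1,\dots,c_n]$, the list consists of
\[
L_i^+=\min_{c_j>0}\frac{(A-aI)_{ij}}{c_j},\qquad
L_i^-=\max_{c_j<0}\frac{(A-aI)_{ij}}{c_j},
\]
where a gain is omitted if its index set is empty. In Example~1 of
\cite{xiang}, with $a\le-2$, the single gain $[1,\,-5-a]^\top$ is thus
optimal for every feasible pair.
\end{remark}

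\begin{example}\label{ex:one}
Both gains can be necessary. Let $a=-1$ and
\[
A=\begin{bmatrix}-1&0&0\\0&-1&0\\1&0&-1\end{bmatrix},\qquad
C=\begin{bmatrix}1&-1&0\end{bmatrix}.
\]
The admissible gains are $[0,0,\ell]^\top$ with $0\le\ell\le1$. For $U=0$,
the third entry of $w_L$ is $(1-\ell)d_1+\ell d_2+d_3$. A finite loss forces
$\ell=1$ for $d=[1,0,0]^\top$ and $\ell=0$ for $d=[0,1,0]^\top$. Adding
decoupled states $\dot x_j=-x_j$ gives $K_\rho(n,1)=2$ for all $n\ge3$ and
all $\rho$.
\end{example}

The lower bounds for more sensors rest on two lemmas. The first turns
polytopes with shared normals into a plant.

Let $P_1,\dots,P_q\subset\R^p_{\ge0}$ be nonempty polytopes, defined by
inequalities whose normals all belong to one set of $h$ vectors. Let
$D\in\R^{p\times2h}$ contain each of these vectors twice. After adding
redundant inequalities, we can write $P_i=\{\ell:\ell D\le b_i\}$. Let $B$
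have rows $b_i$. For $x=(x^1,x^2,x^3,x_\Sigma)$, with blocks of sizes
$p,2h,q,1$, put $a=-1$ and
\begin{equation}\label{eq:plant}
\begin{aligned}
A&=\begin{bmatrix}
-I&0&0&0\\0&-I&0&0\\0&B&-I&0\\0&0&\mathbf 1^\top&-1
\end{bmatrix},\\
C&=\begin{bmatrix}-I&D&0&0\end{bmatrix}.
\end{aligned}
\end{equation}
Any dimension $n\ge p+2h+q+1$ is reached by adding unmeasured decoupled
states $\dot x_j=-x_j$.

\begin{lemma}\label{lem:plant}
For the plant \eqref{eq:plant}, $A-LC$ is Metzler if and only if the rows
$\ell_1,\dots,\ell_q$ of $L$ in the third block satisfy $\ell_i\in P_i$ and
all other rows vanish. All these gains are admissible and stabilizing for
$U=0$. For $d=(d^1,d^2,0,0)$, the entries of $w_L$ satisfy
\begin{equation}\label{eq:cost}
w^3_i=\ell_id^1+(b_i-\ell_iD)d^2,\qquad w_\Sigma=\sum_iw^3_i.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\ell$ be a row of $L$ outside the third block. Every column of $D$
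occurs twice, so the Metzler condition gives $\ell D\le0$. Thus $\ell$ is a
recession direction of the bounded set $P_1$, and $\ell=0$. In the third
block, the possibly nonzero off-diagonal parts of row $i$ of $A-LC$ are
$\ell_i$ and $b_i-\ell_iD$. They are nonnegative exactly when
$\ell_i\in P_i$. For these gains $A-LC$ is lower triangular with diagonal
$-1$, and forward substitution gives \eqref{eq:cost}.
\end{IEEEproof}

The second lemma provides a polytope with few inequalities and many well
separated optima. Fix $\Delta>0$. For $\xi=(\xi^{(1)},\xi^{(2)})$ and real
$\theta,t$, define
\begin{align*}
f_\theta(\xi)&=\tfrac12\big(e^{-\Delta\theta}\xi^{(1)}
 +e^{\Delta\theta}\xi^{(2)}\big),\\
v_t&=(e^{\Delta t},e^{-\Delta t}).
\end{align*}
Then $f_\theta(v_t)=\cosh(\Delta(t-\theta))$. For
$\theta\le\tau\le\theta'$ with $\theta<\theta'$, one has
\begin{equation}\label{eq:interp}
f_\tau=\frac{\sinh(\Delta(\theta'-\tau))f_\theta
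+\sinh(\Delta(\tau-\theta))f_{\theta'}}{\sinh(\Delta(\theta'-\theta))}.
\end{equation}
Given integers $m\ge2$ and $k,T\ge1$, let
\[
T_l=Tm^l,\qquad\varphi_l(\theta)=\operatorname{dist}(\theta,2T_l\mathbb Z).
\]
Put $\xi_0=v_0$. Let $Q$ be the set of all
$\xi=(\xi_1,\dots,\xi_k)\in[0,e^{\Delta T_k}]^{2k}$ such that
\begin{equation}\label{eq:Q}
f_{jT_{l-1}}(\xi_l)\ge f_{\varphi_{l-1}(jT_{l-1})}(\xi_{l-1})
\end{equation}
for $1\le l\le k$ and $0\le j\le m$. Apart from the coordinate bounds, $Q$
has $k(m+1)$ inequalities.

\begin{lemma}\label{lem:fold}
For every $\theta\in[0,T_k]$,
\begin{equation}\label{eq:min}
\min_{\xi\in Q}f_\theta(\xi_k)=\cosh(\Delta\varphi_0(\theta)).
\end{equation}
Furthermore, let $\theta,\theta'\in[0,T_k]$, and suppose that an odd
multiple $\tau$ of $T$ satisfies $\theta+1\le\tau\le\theta'-1$. If
$1\le\sigma<\cosh\Delta$, then no point of $Q$ is within a factor $\sigma$
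of the minimum for both $\theta$ and $\theta'$.
\end{lemma}
\begin{IEEEproof}
Any $\theta\in[0,T_l]$ lies in an interval $[jT_{l-1},(j+1)T_{l-1}]$ with
$0\le j<m$, which $\varphi_{l-1}$ maps isometrically onto $[0,T_{l-1}]$. The
coefficients in \eqref{eq:interp} are nonnegative and depend only on the
distances to the endpoints. Combining \eqref{eq:Q} for $j$ and $j+1$
therefore gives
\[
f_\theta(\xi_l)\ge f_{\varphi_{l-1}(\theta)}(\xi_{l-1}).
\]
Since $\varphi_{l-1}\circ\varphi_l=\varphi_{l-1}$, iteration yields
$f_\theta(\xi_k)\ge f_{\varphi_0(\theta)}(v_0)$ for $\theta\in[0,T_k]$. This
is the lower bound in \eqref{eq:min}.

Conversely, let $t\in2T\mathbb Z$ be nearest to $\theta$, and set
$\xi_l=v_{\varphi_l(t)}$. This agrees with $\xi_0=v_0$ and respects the
coordinate bounds. Because $\varphi_{l-1}$ is $1$-Lipschitz,
\[
|\varphi_l(t)-jT_{l-1}|\ge|\varphi_{l-1}(t)-\varphi_{l-1}(jT_{l-1})|,
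\]
which gives \eqref{eq:Q}. As $\varphi_k(\theta)=\theta$, we also have
$|\varphi_k(t)-\theta|\le|t-\theta|=\varphi_0(\theta)$. This proves
\eqref{eq:min}.

For the second statement, write $f_\tau=\beta f_\theta+\beta'f_{\theta'}$
with $\beta,\beta'\ge0$ by \eqref{eq:interp}. Evaluation at $v_\tau$ gives
$1\ge(\beta+\beta')\cosh\Delta$. The minima for $\theta$ and $\theta'$ are
at most $\cosh(\Delta T)$, which is the minimum for $\tau$. A point within a
factor $\sigma$ of both would satisfy
\[
f_\tau(\xi_k)\le\sigma(\beta+\beta')\cosh(\Delta T)<\cosh(\Delta T),
\]
a contradiction.
\end{IEEEproof}

The main lower bound can now be derived. Its proof uses $p-1$ groups of
polytopes, each of which forces the gain to encode one parameter of the
network.

\begin{theorem}\label{thm:lower}
For every $p\ge2$ there are constants $\delta_p>0$ and $n_p$ such that, for
all $n\ge n_p$ and all $\rho\ge1$,
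\[
K_\rho(n,p)\ge\delta_p\,n^{(p-1)\lceil p/2\rceil}.
\]
\end{theorem}
\begin{IEEEproof}
Choose $\sigma$ and $\Delta$ with $\rho<\sigma<\cosh\Delta$. Let
$k=\lfloor p/2\rfloor$ and $m\ge4$.

Suppose first that $p=2k+1$. Take $T=m$, and let $\Theta$ be the set of even
integers in $[0,T_k/2]$, so that $|\Theta|\ge m^{k+1}/4$. For
$s=0,\dots,2m-1$, let
\[
Q_s=\{(\xi,z):\xi\in Q,\ z=e^{2\Delta s}\xi_k^{(2)}\}\subset\R^p_{\ge0}.
\]
For $g=1,\dots,p-1$, fix an invertible linear map that places $z$ in
coordinate $g$, places $\xi_k^{(1)}$ in coordinate $p$, and places the other
$p-2$ variables, multiplied by $\epsilon>0$, in the remaining coordinates.
Let $P_{g,s}$ be the image of $Q_s$.

There are $2m(p-1)$ polytopes, and each group $g$ uses at most
$k(m+1)+4k+4m$ normals. Hence \eqref{eq:plant} has $O(m)$ states, with a
constant depending only on $p$. Choose $m$ as large as the dimension $n$
permits.

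For $\theta\in\Theta^{p-1}$, consider $d=(c(\theta),0,0,0)$ with
\[
c(\theta)=(e^{2\Delta\theta_1},\dots,e^{2\Delta\theta_{p-1}},1)^\top.
\]
If $\ell\in P_{g,s}$ corresponds to $\xi\in Q$, then
\[
\ell c(\theta)=2e^{\Delta(\theta_g+s)}f_{\theta_g+s}(\xi_k)+r,
\]
where $r\ge0$ tends to zero uniformly as $\epsilon\to0$. Here
$\theta_g+s\le T_k$, because $2m\le T_k/2$. The minima in \eqref{eq:min} are
at least one. We can therefore fix $\epsilon$ so small that, for all
$\theta,g,s$, a point of $P_{g,s}$ minimizing $\ell c(\theta)$ within a
factor $\rho$ minimizes $f_{\theta_g+s}(\xi_k)$ within a factor $\sigma$. By
\eqref{eq:cost}, a gain that attains loss $\rho$ for $\theta$ has this
property in every row $(g,s)$.

Suppose that one gain serves two different vectors $\theta,\theta'$, say
with $\theta_g<\theta'_g$. Choose $s$ so that
\[
\tau:=\theta_g+s+1\equiv m\pmod{2m}.
\]
Then $\tau$ is an odd multiple of $T$, and $\tau\le\theta'_g+s-1$. Row
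$(g,s)$ of the gain contradicts Lemma~\ref{lem:fold}. A list with loss
$\rho$ thus has at least $(m^{k+1}/4)^{p-1}$ members.

For $p=2k$, take $T=1$ and only $s=0$, and let $z$ be the variable
$\xi_k^{(2)}$ itself instead of a new coordinate. Let $\Theta$ be the set of
even integers in $[0,m^k]$. Now $\theta_g+1$ is automatically an odd
multiple of $T$, and the same argument gives at least $(m^k/2)^{p-1}$
members.
\end{IEEEproof}

When $p$ grows with $n$, the groups must share their normals as well. The
next construction does so, and it concentrates the loss in a single state.

\begin{theorem}\label{thm:many}
Let $4\le p\le n/16$, $k=\lfloor p/4\rfloor$, $m=\lfloor n/p\rfloor$ and
$\rho\ge1$. There is a plant \eqref{eq:plant} with $n$ states and $p$
sensors that has the following property. For every list of fewer than
$(m^k/2)^k$ gains, there is a pair $(0,d)$ for which each listed gain has
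$w_\Sigma$ more than $\rho$ times its minimum over $\G$.
\end{theorem}
\begin{IEEEproof}
Take $T=1$ and $\cosh\Delta>\rho k$. Use the variables
$\eta_1,\dots,\eta_k\in\R^2$ and $\xi\in\R^{2k}$, and set the remaining
$p-4k$ coordinates to zero. For $i=1,\dots,k$, define $P_i$ by
\[
\xi\in Q,\qquad\sum_j\eta_j=\xi_k,\qquad\eta_j=0\ \ (j\ne i).
\]
These polytopes use at most $h=k(m+1)+2p+4$ normals. The plant needs
$p+2h+k+1\le8p+pm/2\le n$ states.

For even integers $\theta_1,\dots,\theta_k\in[0,m^k]$, take $d=(c,0,0,0)$,
where $c\ge0$ is defined by $\ell c=\sum_jf_{\theta_j}(\eta_j)$. On $P_i$
this cost equals $f_{\theta_i}(\xi_k)$, whose minimum is $1$ by
\eqref{eq:min}. The minimum of $w_\Sigma$ is therefore $k$. A gain with
$w_\Sigma\le\rho k$ has cost at most $\rho k$ in each of the $k$ rows. By
Lemma~\ref{lem:fold} with $\sigma=\rho k$, this can hold for at most one
vector $(\theta_1,\dots,\theta_k)$. There are at least $(m^k/2)^k$ such
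vectors.
\end{IEEEproof}

All listed gains fail in the same state. By Remark~\ref{rem:true}, running
their estimators independently and intersecting the intervals does not remove
the loss.

For state-driven networks, feedback turns a loss of accuracy into
divergence.

\begin{proposition}\label{prop:stab}
Let $\gamma\ge1$. Take a plant from Example~\ref{ex:one},
Theorem~\ref{thm:lower} or Theorem~\ref{thm:many} with $\rho=\gamma n$, and
a list shorter than the corresponding lower bound. Then there is a $U\ge0$
such that $A-LC+U$ has a positive eigenvalue for every listed $L$, whereas
some admissible gain is stabilizing even for $\gamma U$.
\end{proposition}
\begin{IEEEproof}
For these plants, every admissible gain is stabilizing for $U=0$. Choose a
pair $(0,d)$ on which the list fails to have loss $\rho$, and let
$w^*=w_{L^*}$ be the optimal width from Theorem~\ref{thm:upper}. For a small
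$\epsilon>0$, every listed $L$ has an index $i$ with
$(w_L)_i>\rho(w_i^*+\epsilon)$. Put $\nu_i=1/(\rho(w_i^*+\epsilon))$ and
$U=d\nu^\top$. Then $\nu^\top w_L>1$ on the list, and
$\gamma\nu^\top w^*<1$.

Write $M=A-LC$. By the determinant formula for rank-one updates,
$\lambda\ge0$ is an eigenvalue of $M+tU$ exactly when $t\psi(\lambda)=1$,
where
\[
\psi(\lambda)=\nu^\top(\lambda I-M)^{-1}d
=\int_0^\infty e^{-\lambda s}\nu^\top e^{Ms}d\,\mathrm ds.
\]
This function is continuous and nonincreasing, starts at $\nu^\top w_L$, and
tends to zero. For a listed gain and $t=1$, there is a positive solution.
For $L^*$ and $t\le\gamma$ there is no nonnegative solution, so $M+tU$ is
Hurwitz by Lemma~\ref{lem:metzler}.
\end{IEEEproof}

The constants in the lower bounds do not depend on $\rho$. Combining them
with Theorem~\ref{thm:upper} gives the following summary.

\begin{corollary}\label{cor:main}
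For every $\rho\ge1$, each of $K(n,p)$, $K_\rho(n,p)$ and $K_{\rm st}(n,p)$
is
\begin{enumerate}
\item equal to $2$ for $p=1$ and $n\ge3$, and $\Theta(n)$ for $p=2$;
\item $\Theta(n^{(p^2-1)/2})$ for fixed odd $p$;
\item $\Omega(n^{p(p-1)/2})$ and $O(n^{(p+2)(p-1)/2})$ for fixed even $p$;
\item $2^{\Theta(p^2\log(n/p))}$, uniformly for $4\le p\le n/16$.
\end{enumerate}
\end{corollary}

These counts concern gains in the given coordinates. A weaker bound survives
changes of coordinates and of order. Consider the networks
$\Phi=\operatorname{diag}(d)u$ with $u\in[-\frac12,\frac12]^n$, and let
$x(0)\in[-1,1]^n$. A \emph{linear-width monitor} for $x_\Sigma$ is any rule
that, given $d\ge0$ and the measurements, returns valid intervals for
$x_\Sigma(t)$ whose ultimate width is at most $\mu^\top d$, where $\mu\ge0$
does not depend on $d$. This includes stable linear time-invariant interval
observers of any order, in any coordinates, whose matrices are chosen from
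the plant alone.

\begin{proposition}\label{prop:linear}
Let $2\le p\le n/16$, $k=\lfloor p/2\rfloor$ and $m=\lfloor n/(2p)\rfloor$.
There is a plant \eqref{eq:plant} with $n$ states and $p$ sensors that has
the following property. For any family of fewer than $m^k$ linear-width
monitors, there is a $d\in\{0,1\}^n$ such that $\mu^\top d>0$ for all of
them, while an admissible gain achieves $w_\Sigma=0$.
\end{proposition}
\begin{IEEEproof}
Let $q=1$, and let $P_1=\{\ell:\ell D\le b\}$ be a product of $k$ convex
$m$-gons in $\R^2_{\ge0}$, times $\{0\}$ if $p$ is odd. The plant needs at
most $p+2km+6\le n$ states. To each of the $m^k$ vertices associate
$d=(0,d^2,0,0)$, where $d^2$ is the indicator of the inequalities that are
tight there. By \eqref{eq:cost}, the gain given by that vertex has
$w_\Sigma=0$.

Suppose that one monitor has $\mu^\top d=\mu^\top d'=0$ for two vertices,
and let $J$ be the union of their tight sets. The tight equations of a
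vertex determine it, so $\ell D_J=b_J$ has no solution. Hence there is a
$\zeta$ supported on $J$ with $D\zeta=0$ and $b\zeta\ne0$. For small $t>0$,
the state $t(0,\zeta,b\zeta,b\zeta)$ is an equilibrium under the network
$\operatorname{diag}(d+d')u$ with a constant admissible input. Its output is
zero, as is that of the equilibrium $x=0$. Valid intervals therefore have
width at least $t|b\zeta|$ at all times, contradicting $\mu^\top(d+d')=0$.
Each monitor thus has zero guaranteed width for at most one vertex.
\end{IEEEproof}

\begin{remark}\label{rem:switch}
Switching gains escape the lower bounds. In \eqref{eq:est}, choose row $i$ of
$\overline L(t)$ among the $i$th rows of $\Ls^*$ to maximize
$\ell(C\overline x-y)$. Choose row $i$ of $\underline L(t)$ likewise to
maximize $\ell(y-C\underline x)$. The injection terms are Lipschitz and the
gains are admissible, so the state stays enclosed. By \eqref{eq:greedy},
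inequality \eqref{eq:width} then holds for all $L\in\G$ at once. Nonlinear
injection and the use of constraints inside differential inequalities are
established ideas \cite{ito,sb}. Theorem~\ref{thm:many} shows that matching
this one estimator within a prescribed factor can require
$2^{\Omega(n^2)}$ estimators \eqref{eq:est} with constant gains.
\end{remark}

\section{Application to Networks With Bounded Spread}
The \emph{spread} of $d$ is the ratio of its largest entry to its smallest
nonzero entry. Let $K_{\rho,\kappa}(n,p)$ be defined like $K_\rho(n,p)$, but
for vectors $d$ of spread at most $\kappa$. For exact optimality, a bounded
spread does not help: if $\rho=1$, then $\Delta$ may be arbitrarily small in
the proof of Theorem~\ref{thm:lower}, so that bound holds for $K_{1,2}$. For
a fixed $\rho>1$, in contrast, the constructions use very large spreads. The
next theorem shows that this is necessary.

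\begin{theorem}\label{thm:spread}
For $0<\epsilon\le1$ and $\kappa\ge1$,
\begin{equation}\label{eq:spread}
K_{1+\epsilon,\kappa}(n,p)\le\big(7n^2\epsilon^{-1}\log2\kappa\big)^p.
\end{equation}
For fixed $\rho>1$, uniformly in $\kappa\ge1$ and $4\le p\le\sqrt n/4$,
\[
\log K_{\rho,\kappa}(n,p)
=\Theta\big(p\min\{\log(n\log2\kappa),\,p\log n\}\big).
\]
\end{theorem}
\begin{IEEEproof}
Here $U=0$, and we write $w_L(d)$ to show the dependence on $d$. Fix a
stabilizing $L_0$; if there is none, there is nothing to prove. Put
$G=-(A-L_0C)^{-1}$ and $H=CG$. If $Hd=Hd'$, then $\zeta=G(d'-d)$ satisfies
$C\zeta=0$, so $(A-LC)\zeta=d-d'$ for every $L$. Thus
$w_L(d')=w_L(d)+\zeta$ for every stabilizing $L$. The set of optimal gains,
which is nonempty by Theorem~\ref{thm:upper}, therefore depends only on
$Hd\in\R^p$.

Scale $d$ so that its nonzero entries lie in $[1,\kappa]$. Among the vectors
$d_jH_j$, where $H_j$ is the $j$th column of $H$, choose a basis of their
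span with maximal volume, indexed by $J$. By Cramer's rule, each of these
vectors has coefficients of magnitude at most one in that basis. Hence
\[
Hd=\sum_{j\in J}t_jH_j,\qquad|t_j|\le nd_j,\qquad|J|\le p.
\]
For $j\in J$, let $2^l\le d_j<2^{l+1}$, and round $t_j$ up to a multiple
$\hat t_j$ of $\epsilon2^l$. Then $\hat t_j$ belongs to the set
\[
\Gamma=\{i\epsilon2^l:0\le l\le\log\kappa,\ |i|\le2n/\epsilon+1\},
\]
with $i,l$ integers, and $|\Gamma|\le7n\epsilon^{-1}\log2\kappa$.

Obtain $\hat d$ by adding $\hat t_j-t_j$ to $d_j$ for each $j\in J$. Then
$d\le\hat d\le(1+\epsilon)d$, and $H\hat d=\sum_{j\in J}\hat t_jH_j$ takes
at most $(n|\Gamma|)^p$ values. List one optimal gain for each value that
occurs. The gain $L$ listed for $H\hat d$ satisfies
\[
w_L(d)\le w_L(\hat d)\le w_{L'}(\hat d)\le(1+\epsilon)w_{L'}(d)
\]
for every stabilizing $L'$. This proves \eqref{eq:spread}. Together with
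Theorem~\ref{thm:upper}, it gives the upper bound in the second statement.

For the lower bound, Proposition~\ref{prop:linear} uses spread one and
applies in particular to admissible gains. Since
$\log(n/p)\ge\frac12\log n$, it gives
\begin{equation}\label{eq:low1}
\log K_{\rho,\kappa}=\Omega(p\log n).
\end{equation}
Next, use the construction of Theorem~\ref{thm:many}, but apply the loss
requirement to each entry $w_i^3$. It now suffices that $\cosh\Delta>\rho$,
so $\Delta$ depends only on $\rho$. Restricting all $\theta_i$ to at most
$\min\{m^k,(\ln\kappa)/(2\Delta)\}$ keeps the spread at most $\kappa$. Each
remaining vector still requires its own gain, so
\begin{equation}\label{eq:low2}
\log K_{\rho,\kappa}\ge k\min\{k\log m,\,\log\log2\kappa\}-O(p),
\end{equation}
where $k=\lfloor p/4\rfloor$ and $m=\lfloor n/p\rfloor$. Adding a
sufficiently large constant multiple of \eqref{eq:low1} to \eqref{eq:low2}
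absorbs the term $O(p)$ and gives the claim.
\end{IEEEproof}

\section{Conclusions}
This paper has examined how far network-independent gain design can be
extended beyond boundedness. For constant admissible gains, a finite list
computed from the plant contains a gain with optimal guaranteed ultimate
width for every feasible network, whether state-driven or
measurement-driven. For a fixed odd number of sensors, its worst-case length
is of order $n^{(p^2-1)/2}$. Neither a prescribed loss of accuracy nor a
retreat to stability reduces this order. Shorter lists are possible for
measurement-driven networks when the spread is bounded and some loss is
accepted, and a gain that switches with the residual needs no information
about the network. The exact exponent for even $p\ge4$ remains open, as does
the sharp count when the designer may also change coordinates.

\end{document}
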